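# The Exact Cost of a Smaller Remainder in the Second-Order Convolution Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order convolution theorem of Hirukawa, Taniguchi and Hallin approximates the law of an estimator under local alternatives by a law free of the local parameter, with remainder $O(T^{-1})$. We determine the cost of a polynomially smaller remainder. The model is smooth, with one parameter and unit Fisher information. Remainders are measured in Kolmogorov distance, uniformly over a compact interval $I$. Let $\kappa(\theta)T^{-1/2}$ be the skewness of the second-order efficient distribution. A remainder $O(T^{-a/2})$ with $a>2$ forces a loss of concentration equivalent to a relative increase in variance of asymptotically at least
$$\tfrac12\big(\max_I\kappa-\min_I\kappa\big)\sqrt{(a-2)\,T^{-1}\log T}.$$
If the approximating law must be a single centered normal law, and $a>4/3$, the increase is asymptotically at least $x_k\max_I|\kappa|^{2/3}\,T^{-1/3}$. Here $k=\lceil 3a/2\rceil-1$, and $x_k$ is the largest real root of an explicit Hankel determinant. Both bounds apply to arbitrary estimators. Both constants are sharp, among randomized estimators, when the model has an efficient estimator with smooth Edgeworth expansions of all orders. We verify the hypotheses of the lower bounds for Gaussian ARMA models with one unknown root, and those for sharpness in the AR(1) model.

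## 1. Introduction

The convolution theorem of Hájek (1970) and Le Cam (1972) concerns regular estimators, whose error distribution is asymptotically unaffected by local changes of the parameter. At first order, regularity costs nothing, since the usual efficient estimators have it.

Higher-order theory compares efficient estimators through their Edgeworth expansions; see Akahira and Takeuchi (1981) and, for time series, Taniguchi (1991). One of its main findings is that, after a bias adjustment, first-order efficiency entails second-order efficiency (Pfanzagl, 1979; Bickel, Chibisov and van Zwet, 1981). In particular, the model dictates the skewness term of the expansion.

Hirukawa, Taniguchi and Hallin (2026), henceforth HTH, express this as a second-order convolution theorem. Let $c_T$ be the contiguity rate, typically $T^{1/2}$. For a class of estimators with Edgeworth and stochastic expansions, their Theorem 3.1 approximates the error distribution under $\theta+h/c_T$ by a convolution that does not involve $h$. The stated remainder is $O(c_T^{-2})$.

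Any version of that theorem with remainder $O(c_T^{-a})$, $a>2$, needs estimators whose error distribution depends on $h$ only to that order. The skewness term is an obstacle, because it changes by about $c_T^{-2}h\kappa'(\theta)$ under a local alternative. A related obstacle is familiar from transformation theory: one reparametrization cannot in general both stabilize the variance and remove the skewness (Efron, 1982; Hougaard, 1982). These observations concern estimators of a prescribed smooth form. They leave open whether other estimators overcome the obstacle, and at what cost.

We answer both questions. Under the assumptions of Section 2, first-order efficient estimators can reach every exponent $a$. When the skewness is not constant, they must give up second-order efficiency as soon as $a>2$. The least loss has order $c_T^{-1}\sqrt{\log c_T}$, and its constant comes from Bernstein's inequality for functions of exponential type. If the approximating law must be normal, the least loss has order $c_T^{-2/3}$, and its constant is a step function of $a$.

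The closest quantitative results that we know concern the comparison of experiments. Torgersen (1972) expresses deficiencies between translation experiments through approximate convolution factors. Mammen (1986, 1987) studies the information in additional observations and the best local Gaussian approximation of an exponential family. We know of no earlier determination of either of the two costs above.

Our tools are classical. Averaging over a prior is a standard route to the convolution theorem (van der Vaart, 1998, Chapter 8), and our posterior expansion is of the type given by Johnson (1970). We also use the interpolation formula of Riesz (1914) (see Boas, 1954, Chapter 11) and Gauss quadrature.

The paper is arranged as follows. Section 2 gives the assumptions and definitions. Section 3 states and proves the two main theorems. Section 4 applies them to the ARMA models of HTH. The lemmas are proved in the Appendix.

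## 2. Regularity beyond the second order

### 2.1. Notation and assumptions

The observation $\boldsymbol X_T$ has law ${\rm P}_{\theta,T}$ and density $p_{\theta,T}$, where $\theta$ ranges over an open interval $\Theta$. Put
$$\ell_T(\theta):=\log p_{\theta,T}(\boldsymbol X_T),\qquad \varepsilon:=c_T^{-1}\to0,\qquad \sigma:=\varepsilon^{1/3}.$$
Estimators may be randomized. The law of $c_T(\widehat\theta_T-\theta)$ under ${\rm P}_{\theta,T}$ is denoted by $L_{\theta,T}$. Throughout, $I\subset\Theta$ is a compact interval with nonempty interior.

We identify densities with measures. For a signed measure $\mu$, write $\|\mu\|:=\sup_y|\mu(-\infty,y]|$ for the Kolmogorov norm, $\|\mu\|_1$ for the total variation norm, and $\mathcal F\mu(t):=\int e^{itr}\mu({\rm d}r)$. If $\mu(\mathbb R)=0$, then
$$\Big|\int f\,{\rm d}\mu\Big|\le {\rm TV}(f)\,\|\mu\|,\qquad \|\mu\|\le\frac1{2\pi}\int\frac{|\mathcal F\mu(t)|}{|t|}\,{\rm d}t,\tag{2.1}$$
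where ${\rm TV}(f)$ is the total variation of the function $f$.

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\partial$ denotes differentiation. The Hermite polynomials are given by $H_j\phi=(-\partial)^j\phi$. Constants $c$ and $C$ do not depend on $T$ and may change from line to line.

**Assumption 1.** The densities $p_{\theta,T}$ are positive and infinitely differentiable in $\theta$. There is a smooth function $\kappa$ such that, for each compact $I'\subset\Theta$, each of the variables
$$Z_1:=\varepsilon\ell_T'(\theta),\qquad Z_2:=\varepsilon\{\ell_T''(\theta)+c_T^2\},\qquad Z_3:=\varepsilon\{\ell_T'''(\theta)+c_T^2\kappa(\theta)\},$$
$$\varepsilon^2\sup_{\vartheta\in I'}|\ell_T^{(j)}(\vartheta)|\qquad(j\ge4)$$
has moments of every order under ${\rm P}_{\theta,T}$, bounded uniformly in $T$ and $\theta\in I'$.

In the notation of HTH, this means that $\Gamma\equiv1$ and $\kappa=3J+K$. Thus $\varepsilon\kappa/6$ is the coefficient of $H_3$ in their second-order efficient distribution. Any smooth positive Fisher information $\Gamma$ is reduced to $1$ by the reparametrization $\theta\mapsto\int^\theta\Gamma^{1/2}$.

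The lower bounds use only Assumption 1. The constructions start from an efficient estimator with Edgeworth expansions of the usual form.

**Assumption 2.** There is an estimator $\theta_T^*$ such that, for every $N$, the law $F_{\theta,T}$ of $c_T(\theta_T^*-\theta)$ under ${\rm P}_{\theta,T}$ satisfies
$$\Big\|F_{\theta,T}-\sum_{l<N}\varepsilon^lP_l(\theta,-\partial)\phi\Big\|=O(\varepsilon^N).$$
Here $P_0=1$. For $l\ge1$, $P_l(\theta,s)$ is a polynomial in $s$, possibly depending on $T$, such that:

1. it has degree at most $3l$ and no constant term;
2. its coefficient of $s^{3l}$ is $(\kappa(\theta)/6)^l/l!+O(\varepsilon)$;
3. its coefficients and each of their $\theta$-derivatives are $O(1)$.

All these bounds are uniform on compact subsets of $\Theta$.

### 2.2. Regularity exponents and variance inflation

Call $\widehat\theta_T$ *regular with exponent $a$ on $I$* if
$$\sup\big\{\|L_{\theta',T}-L_{\theta,T}\|:\ \theta,\theta'\in I,\ |\theta'-\theta|\le\varepsilon\big\}=O(\varepsilon^a).\tag{2.2}$$
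Joining two points of $I$ by $O(c_T)$ steps of length at most $\varepsilon$ then gives
$$\sup_{\theta,\theta'\in I}\|L_{\theta',T}-L_{\theta,T}\|=O(\varepsilon^{a-1}).\tag{2.3}$$
An efficient estimator can therefore have exponent $a>1$ only if the Fisher information is constant on $I$. This is the reason for our parametrization.

We measure loss by concentration probabilities. For $u>0$, define the *variance inflation* $v_T(\theta,u)\in[-1,\infty]$ by
$$L_{\theta,T}[-u,u]=2\Phi\Big(\frac{u}{\sqrt{1+v_T(\theta,u)}}\Big)-1 .$$
When $c_T=\sqrt T$, a small inflation $v$ corresponds to discarding about $Tv$ observations.

By Assumption 2, $\theta_T^*$ is regular with exponent $2$ and has inflation $O(\varepsilon)$. The estimators covered by Theorem 3.1 of HTH also have inflation $O(\varepsilon)$. Indeed, they have Edgeworth expansions, and by Le Cam's third lemma their regularity forces the coefficient $a_1$ in their stochastic expansion to equal $1$.

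## 3. The cost of a smaller remainder

### 3.1. A sequence of Hankel constants

For a polynomial $f$ and real numbers $x,y$, put
$$\mathfrak m_{x,y}(f):=\big(e^{x\partial^2/2+y\partial^3/6}f\big)(0).$$
This is the formal expectation for a law whose second and third cumulants are $x$ and $y$, and whose other cumulants vanish. Consider the Hankel matrix $\mathcal H_k(x):=\big(\mathfrak m_{x,1}(r^{i+j})\big)_{0\le i,j\le k}$.

**Lemma 3.1.** *For $k\ge1$, the polynomial $\det\mathcal H_k(x)$ has a largest real root $x_k$. The form $P\mapsto\mathfrak m_{x,y}(P^2)$ on polynomials of degree at most $k$ is positive semidefinite if and only if $x\ge x_k|y|^{2/3}$. It is positive definite if the inequality is strict. The sequence $x_k$ increases strictly to infinity.*

The first three determinants are $x$, $\,2x^3-1$ and $12x^6-24x^3-9$. Hence
$$x_1=0,\qquad x_2=2^{-1/3}\approx0.794,\qquad x_3=(1+\sqrt7/2)^{1/3}\approx1.324 .$$

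### 3.2. Main results

Put
$$\Delta_I:=\tfrac12\big(\max_I\kappa-\min_I\kappa\big),\qquad \kappa_I:=\max_I|\kappa| .$$

**Theorem 3.1 (The cost of regularity).** *Let Assumption 1 hold. Let $a>2$ and $\omega_T:=\sqrt{2(a-2)\log c_T}$.*

*(i) Every estimator that is regular with exponent $a$ on $I$ satisfies, for all $u>0$,*
$$\liminf_{T\to\infty}\ \inf_{\theta\in I}\frac{v_T(\theta,u)}{c_T^{-1}\omega_T}\ge\Delta_I .$$

*(ii) Let Assumption 2 also hold, and let $b>\Delta_I$. There is a randomized estimator, regular with exponent $a$ on $I$, such that, for all $u>0$,*
$$\limsup_{T\to\infty}\ \sup_{\theta\in I}\frac{v_T(\theta,u)}{c_T^{-1}\omega_T}\le b .$$
*It equals $\theta_T^*$ with probability tending to one.*

**Theorem 3.2 (The cost of normality).** *Let Assumption 1 hold. Let $k\ge1$ be an integer and $2k/3<a\le2(k+1)/3$.*

*(i) If an estimator and numbers $v_T>-1$ satisfy*
$$\sup_{\theta\in I}\|L_{\theta,T}-N(0,1+v_T)\|=O(c_T^{-a}),\tag{3.1}$$
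*then $\liminf_{T\to\infty} c_T^{2/3}v_T\ge x_k\kappa_I^{2/3}$.*

*(ii) Let Assumption 2 also hold, and let $b>x_k\kappa_I^{2/3}$. There is a randomized estimator satisfying (3.1) with $v_T=b\,c_T^{-2/3}$.*

HTH state their expansion for fixed $\theta$ and $h$. Dropping the uniformity in (2.2) does not remove the obstruction.

**Corollary 3.1.** *Let Assumption 1 hold, with $\kappa$ constant on no interval, and let $a>2$. Suppose that $\|L_{\theta+h/c_T,T}-L_{\theta,T}\|=O(c_T^{-a})$ for each fixed $\theta\in\Theta$ and $h\in\mathbb R$. Then $c_Tv_T(\theta,u)\to\infty$ for all $u>0$ and all $\theta$ in a dense open subset of $\Theta$.*

In such models, no estimator covered by the theorem of HTH admits a remainder $O(c_T^{-a})$, $a>2$, for all $\theta$ and $h$. This is so for every choice of an approximating law free of $h$.

### 3.3. Two representation lemmas

The lower bounds rest on the following description of an arbitrary estimator.

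**Lemma 3.2.** *Let Assumption 1 hold. Let $\theta_0$ be interior to $I$, let $\kappa_0:=\kappa(\theta_0)$, and let $N\ge2$ be an integer. There are priors $\pi_T$ on $I$ with the following property. For every estimator there are a random variable $R$ and a random polynomial $Q(s)=1+\sum_{j=1}^{3N}q_js^j$, both depending on $T$, such that*
$$\Big\|\int L_{\theta,T}\,\pi_T({\rm d}\theta)-{\rm E}\big[Q(-\partial)\phi(\cdot-R)\big]\Big\|_1=O(\varepsilon^N).\tag{3.2}$$
*Moreover, ${\rm E}|q_2|=O(\varepsilon)$ and, uniformly over the sample space:*

*(a) $\sigma^{-j}q_j$ converges to the coefficient of $s^j$ in $e^{\kappa_0s^3/6}$;*

*(b) $q_1=O(\varepsilon)$, $\ q_2=O(\varepsilon^{9/10})$ and $\ q_3=\varepsilon\kappa_0/6+O(\varepsilon^{13/10})$.*

We use (3.2) together with the identity
$$\int f(y)\,Q(-\partial)\phi(y-r)\,{\rm d}y=Q(\partial)(f*\phi)(r).\tag{3.3}$$

For the constructions, let $I'\subset\Theta$ be a compact interval containing $I$ in its interior. A *noise family* is a family of probability measures, depending on $T$, of the form
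$$M_\vartheta=\sum_{i=1}^n\alpha_i(\vartheta)\nu_i,\qquad\vartheta\in I'.$$
Here $n$ is fixed, $\|\nu_i\|_1=O(1)$, and the functions $\alpha_i$ and each of their derivatives are uniformly $O(1)$. The associated estimator is $\widehat\theta_T:=\theta_T^*+\varepsilon R$, where $R$ is drawn from $M_{\theta_T^*}$. We set $R=0$ if $\theta_T^*\notin I'$.

**Lemma 3.3.** *Let Assumption 2 hold, and let $N\ge2$ be an integer. For a function $\chi(\vartheta,t)$ that is smooth in $\vartheta$, put*
$$\mathcal A_\theta\chi(t):=e^{-t^2/2}\sum_{j+m<N}\frac{\varepsilon^{j+m}}{j!}\,\partial_\theta^j\chi(\theta,t)\,\big[(s+\partial_s)^jP_m(\theta,s)\big]_{s=it}.$$

*(i) For a noise family, let $\chi(\vartheta,t)=\mathcal FM_\vartheta(t)$. Uniformly in $\theta\in I$, the law $L_{\theta,T}$ of the associated estimator is within $O(\varepsilon^N)$, in Kolmogorov norm, of the signed measure with Fourier transform $\mathcal A_\theta\chi$.*

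*(ii) There is a polynomial $D(\vartheta,s)=1+\sum_{1\le l<N}\varepsilon^lD_l(\vartheta,s)$ such that, whenever $\chi(\vartheta,t)=D(\vartheta,it)\chi_0(t)$,*
$$\mathcal A_\theta\chi(t)=e^{-t^2/2}\chi_0(t)\{1+\varepsilon^N\Pi(\theta,it)\}.$$
*Here $\Pi$ is a polynomial with bounded degree and coefficients. The $D_l$ have properties 1–3 of Assumption 2, with $-\kappa$ in place of $\kappa$.*

Formally, noise with transform $D(\vartheta,it)\chi_0(t)$ removes the dependence on $\theta$. The cost arises because the noise must have a nonnegative law.

### 3.4. Proofs of the main results

**Proof of Theorem 3.1(i).** Write $\omega=\omega_T$. Suppose that, along a subsequence, $v_T(\theta_T,u)\le b\varepsilon\omega$ for some $\theta_T\in I$ and some real $b$. We show that $b\ge\Delta_I$.

Apply Lemma 3.2, with $N\ge a$, at two interior points $\theta_1,\theta_2$ of $I$. Denote the averaged laws by $\bar L_i$ and the random elements by $R_i,Q_i$. Put
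$$g(r):=\Phi(u-r)-\Phi(-u-r),\qquad\gamma(r):=\frac{g(0)-g(r)}{u\phi(u)} .$$
Then $\gamma(r)/r^2\to1$ as $r\to0$, and $cr^2/(1+r^2)\le\gamma(r)\le Cr^2$ for some $c>0$.

By (3.2) and (3.3), $\bar L_i[-u,u]={\rm E}g(R_i)+O(\varepsilon)$. By (2.3) and the definition of $v_T$,
$$\bar L_i[-u,u]\ge g(0)-u\phi(u)\{b+o(1)\}\varepsilon\omega .$$
Therefore
$${\rm E}\gamma(R_i)\le\{b+o(1)\}\varepsilon\omega,\qquad i=1,2.\tag{3.4}$$

Let $w$ be the characteristic function of a smooth even probability density supported in $[-1,1]$. Fix $\eta\in(0,1/2)$ and put
$$\Omega:=(1-2\eta)\omega,\qquad f(r):=r^2\sin(\Omega r)\,w(\eta\omega r).$$
We have $|f|\le\{1+o(1)\}\gamma$ on the whole line. For $|r|\le\omega^{-1/2}$, this follows from $\gamma(r)\sim r^2$. For the remaining $r$, it follows because $(1+r^2)w(\eta\omega r)\to0$ uniformly.

The transform $\mathcal Ff$ vanishes for $|t|>(1-\eta)\omega$. Define $f^\sharp$ by $\mathcal Ff^\sharp=e^{t^2/2}\mathcal Ff$, so that $f^\sharp*\phi=f$. Applying the inequality $\|h\|_1\le C(\|\mathcal Fh\|_2+\|(\mathcal Fh)'\|_2)$ to $h=(f^\sharp)'$ gives
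$$\sup|f^\sharp|\le{\rm TV}(f^\sharp)\le\omega^Ce^{(1-\eta)^2\omega^2/2}=o(\varepsilon^{2-a}).$$
By (2.1) and (2.3), $\int f^\sharp\,{\rm d}(\bar L_1-\bar L_2)=o(\varepsilon)$. By (3.2) and (3.3), this reads
$${\rm E}\,Q_1(\partial)f(R_1)-{\rm E}\,Q_2(\partial)f(R_2)=o(\varepsilon).\tag{3.5}$$

Each derivative of $f$ is bounded by a power of $\omega$. Hence (3.4) and the Cauchy–Schwarz inequality give
$${\rm E}|f^{(j)}(R_i)-f^{(j)}(0)|\le\omega^C\,{\rm E}\min(|R_i|,1)\le\omega^C\varepsilon^{1/2}.$$
All $q_j$ are $O(\varepsilon^{9/10})$, and those with $j\ge4$ are $O(\varepsilon^{4/3})$. Since $f'(0)=f''(0)=0$ and $f'''(0)=6\Omega$, we obtain
$${\rm E}\,Q_i(\partial)f(R_i)={\rm E}f(R_i)+\varepsilon\Omega\kappa(\theta_i)+o(\varepsilon).$$
Together with (3.5) and (3.4), this yields
$$\varepsilon\Omega\,|\kappa(\theta_1)-\kappa(\theta_2)|\le{\rm E}|f(R_1)|+{\rm E}|f(R_2)|+o(\varepsilon)\le\{2b+o(1)\}\varepsilon\omega .$$
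Let $T\to\infty$, then $\eta\to0$, and take the supremum over $\theta_1,\theta_2$. ∎

**Proof of Theorem 3.1(ii).** Fix $\eta>0$ and an integer $N>a$. Put $\Omega:=(1+\eta)\omega_T$ and $\tau:=\varepsilon\Omega^3$. Let $\bar\kappa$ be the midpoint of $\kappa(I)$, and choose $I'$ so that $|\kappa-\bar\kappa|\le\Delta_I+\eta/2$ on $I'$. Write
$$(1+\varepsilon\bar\kappa s^3/6)\,D(\vartheta,s)=1+\sum_{j\ge1}d_j(\vartheta)s^j .$$
All $d_j$ and their derivatives are $O(\varepsilon)$. Moreover, $d_3=\varepsilon(\bar\kappa-\kappa)/6+O(\varepsilon^2)$, and $d_j=O(\varepsilon^2)$ for $j\ge4$.

*Step 1: a measure representing the third derivative.* Let $r_n:=(n+\frac12)\pi$ for $n\in\mathbb Z$. Riesz's formula, which is the Fourier series of a triangular wave, states that
$$\sum_n(-1)^nr_n^{-2}e^{itr_n}=it\quad(|t|\le1),\qquad\sum_nr_n^{-2}=1 .$$
The measure $\mu:=6\sum_n(-1)^nr_n^{-4}\delta_{r_n}$ is odd. Two integrations therefore give $\mathcal F\mu(t)=(it)^3+c_0it$ on $[-1,1]$, with $c_0$ real. Also $\int r^2\,{\rm d}|\mu|=6$.

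Let $V$ be a real even Schwartz function with $\mathcal FV=1$ on $[-1,1]$. For a large fixed $\lambda$, the measure $\Lambda:=\mu+c_0\lambda^2V'(\lambda\,\cdot)$ satisfies
$$\mathcal F\Lambda(t)=(it)^3\quad(|t|\le1),\qquad\int r^2\,{\rm d}|\Lambda|\le6+C/\lambda\le6(1+\eta).$$

*Step 2: the noise family.* With $\zeta(r):=(1+|r|)^{-4}$, define
$$\nu:=\tfrac16(\Delta_I+\eta)|\Lambda|+\eta\zeta,\qquad G:=(1-\tau\|\nu\|_1)\delta_0+\tau\nu,$$
$$\Xi_\vartheta:=\Omega^3d_3(\vartheta)\Lambda+\sum_{j\ne3}\Omega^jd_j(\vartheta)(-\partial)^jV,$$
$$G_\vartheta:=G+\Xi_\vartheta+V*\Xi_\vartheta*(G-\delta_0).$$

For large $T$, the measure $G_\vartheta$ is nonnegative. Indeed, the first term of $\Xi_\vartheta$ is dominated by $\frac16\tau(\Delta_I+\eta)|\Lambda|$. The other terms of $\Xi_\vartheta$ are $o(\tau)\zeta$. The last term of $G_\vartheta$ is $O(\tau^2)\zeta$, because $\zeta*\zeta\le C\zeta$ and $\zeta*|\Lambda|\le C\zeta$. All these terms together are thus dominated by $\tau\nu$.

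Let $M$ and $M_\vartheta$ be the images of $G$ and $G_\vartheta$ under $r\mapsto r/\Omega$. Put $\chi_0(t):=\{1+\varepsilon\bar\kappa(it)^3/6\}\mathcal FM(t)$. By construction, the difference
$$e(\vartheta,t):=\mathcal FM_\vartheta(t)-D(\vartheta,it)\chi_0(t)$$
vanishes for $|t|\le\Omega$. In particular $M_\vartheta$ has mass one, and it is a noise family. For $|t|>\Omega$, the function $e$ and each of its $\vartheta$-derivatives are $O(\varepsilon|t|^C)$.

*Step 3: regularity and cost.* Lemma 3.3 gives, uniformly in $\theta\in I$,
$$L_{\theta,T}=\big[\phi\cdot(1+\varepsilon\bar\kappa H_3/6)\big]*M+\mathcal E_\theta+O(\varepsilon^N),\qquad\mathcal F\mathcal E_\theta=\mathcal A_\theta e.\tag{3.6}$$
By (2.1),
$$\|\mathcal E_\theta\|+\|\partial_\theta\mathcal E_\theta\|\le\varepsilon\,\Omega^Ce^{-\Omega^2/2}=o(\varepsilon^{a-1}).$$
The first term in (3.6) does not depend on $\theta$, so (2.2) follows.

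With $g$ and $\gamma$ as in part (i), (3.6) also gives $L_{\theta,T}[-u,u]=\int g\,{\rm d}M+O(\varepsilon)$. By dominated convergence,
$$\int\gamma\,{\rm d}M=\tau\int\gamma(r/\Omega)\,\nu({\rm d}r)=\varepsilon\Omega\Big\{\int r^2\,{\rm d}\nu+o(1)\Big\}.$$
Hence $v_T(\theta,u)/(\varepsilon\omega_T)$ converges, uniformly on $I$, to
$$(1+\eta)\int r^2\,{\rm d}\nu\le(1+\eta)\{(\Delta_I+\eta)(1+\eta)+\eta\}.$$
This is less than $b$ for small $\eta$. Finally, $M_\vartheta\{0\}=1-O(\tau)\to1$. ∎

**Proof of Theorem 3.2(i).** Suppose that $v_T\le b\sigma^2$ along a subsequence. Adding independent normal noise to the estimator preserves (3.1), so we may take $v_T=b\sigma^2$. Apply Lemma 3.2 at an interior point $\theta_0$, with $N=k+1$. Denote the averaged law by $\bar L$.

Let $P$ be a polynomial of degree at most $k$, and let $\eta>0$. Define the polynomials
$$P_+(r):=P(r)^2+\eta(1+r^{2k}),\qquad f:=e^{-\kappa_0\partial^3/6}P_+,\qquad f^\sharp:=e^{-\partial^2/2}\big[f(\cdot/\sigma)\big].$$
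Then $f^\sharp*\phi=f(\cdot/\sigma)$, and
$$\int f^\sharp\,{\rm d}N(0,1+b\sigma^2)=\mathfrak m_{b,-\kappa_0}(P_+).\tag{3.7}$$
On the other hand, (3.3) gives, with $q_0=1$,
$$\int f^\sharp(y)\,Q(-\partial)\phi(y-R)\,{\rm d}y=\sum_{j=0}^{2k}\sigma^{-j}q_jf^{(j)}(R/\sigma).\tag{3.8}$$
By Lemma 3.2(a), the right side equals $P_+(R/\sigma)+o(1)\{1+(R/\sigma)^{2k}\}$, with a uniform $o(1)$. It is therefore nonnegative for large $T$, whatever the value of $R$.

To compare (3.7) and (3.8), we truncate. Let $y_T:=\log c_T$ and $f^\flat:=f^\sharp1_{[-3y_T,3y_T]}$. Since $a>2k/3$,
$$\sup|f^\flat|+{\rm TV}(f^\flat)=O(\sigma^{-2k}y_T^{2k})=o(\varepsilon^{-a}).$$
Thus (2.1), (3.1) and (3.7) give $\int f^\flat\,{\rm d}\bar L\to\mathfrak m_{b,-\kappa_0}(P_+)$.

The function $Q(-\partial)\phi$ is positive on $[-y_T,y_T]$. Its absolute moments outside that interval are smaller than every power of $\varepsilon$. So (3.2) and (3.1) imply
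$${\rm P}(|R|>2y_T)\le2\bar L\{|y|>y_T\}+O(\varepsilon^N)=O(\varepsilon^a).$$
The event $|R|>2y_T$ therefore contributes $o(1)$ when $f^\flat$ is integrated against the mixture in (3.2). On its complement, replacing $f^\sharp$ by $f^\flat$ changes (3.8) by $o(1)$, uniformly. Hence $\liminf\int f^\flat\,{\rm d}\bar L\ge0$.

Letting $\eta\to0$, we find that $\mathfrak m_{b,-\kappa_0}(P^2)\ge0$ for every $P$ of degree at most $k$. Lemma 3.1 gives $b\ge x_k|\kappa(\theta_0)|^{2/3}$. Take the supremum over $\theta_0$. ∎

**Proof of Theorem 3.2(ii).** Take $N=k+1$, and choose $I'$ so that $b>x_k|\kappa|^{2/3}$ on $I'$. Consider the signed measures
$$M^\circ_\vartheta:=D(\vartheta,-\partial)\,N(0,b\sigma^2)$$
and their scaled moments $m_j(\vartheta):=\sigma^{-j}\int r^j\,{\rm d}M_\vartheta^\circ$, for $0\le j\le2k+1$. By Lemma 3.3(ii),
$$D(\vartheta,s/\sigma)=\sum_{l<N}\frac{(-\kappa(\vartheta)s^3/6)^l}{l!}+O(\sigma)$$
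coefficient by coefficient, and these coefficients have bounded derivatives in $\vartheta$. Consequently $m_0=1$, the $m_j$ have bounded derivatives, and $m_j(\vartheta)\to\mathfrak m_{b,-\kappa(\vartheta)}(r^j)$ uniformly on $I'$.

Let $\mathcal O$ be the open set of vectors $m=(m_0,\dots,m_{2k+1})$ for which $(m_{i+j})_{0\le i,j\le k}$ is positive definite. By Lemma 3.1, the limit vectors form a compact set $\mathcal K\subset\mathcal O$. By Gauss quadrature, every vector in $\mathcal O$ is the moment vector of a positive measure with $k+1$ atoms (Akhiezer, 1965, Chapter 1).

We need representing measures that vary smoothly with $m$. Given $m\in\mathcal O$, subtract a small positive multiple of the moment vector of $\delta_0+\dots+\delta_{2k+1}$, and represent the rest by quadrature. The Vandermonde matrix is invertible. So every vector near $m$ is represented by an affine adjustment of the positive weights at $0,\dots,2k+1$. A finite partition of unity now provides points $y_i$ and smooth functions $A_i\ge0$ with $\sum_iA_i(m)y_i^j=m_j$ for all $m$ near $\mathcal K$. For large $T$,
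$$M_\vartheta:=\sum_iA_i(m(\vartheta))\,\delta_{\sigma y_i}$$
is therefore a noise family.

Each measure $\partial_\vartheta^j(M_\vartheta-M_\vartheta^\circ)$, $j\ge0$, has vanishing moments up to order $2k+1$. Its absolute moment of order $2k+2$ is $O(\sigma^{2k+2})$. By Taylor's formula, its convolution with $\phi$ times a polynomial of bounded degree and coefficients has norm $O(\sigma^{2k+2})$. We may thus replace $M_\vartheta$ by $M_\vartheta^\circ$ in the approximation of Lemma 3.3(i), at that cost. Lemma 3.3(ii) then gives
$$\sup_{\theta\in I}\|L_{\theta,T}-N(0,1+b\sigma^2)\|=O(\sigma^{2k+2})=O(\varepsilon^a).\qquad∎$$

**Proof of Corollary 3.1.** Fix a compact interval $I\subset\Theta$ and a large $T_0$. By Scheffé's lemma, $\theta\mapsto{\rm P}_{\theta,T}$ is continuous in total variation. Hence
$$(\theta,h)\mapsto\sup_{T\ge T_0}\varepsilon^{-a}\|L_{\theta+\varepsilon h,T}-L_{\theta,T}\|$$
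is finite and lower semicontinuous on $I\times[0,1]$. By Baire's theorem, it is bounded on a nondegenerate rectangle $I_0\times[h_1,h_2]$.

Let $I_1$ be a nondegenerate compact interval interior to $I_0$. For $\vartheta\in I_1$ and $0\le h\le h_2-h_1$, both $L_{\vartheta,T}$ and $L_{\vartheta+\varepsilon h,T}$ are within $C\varepsilon^a$ of $L_{\vartheta-\varepsilon h_1,T}$, for large $T$. Finitely many such steps give (2.2) on $I_1$. Since $\Delta_{I_1}>0$, Theorem 3.1(i) gives $c_Tv_T\to\infty$ on $I_1$. As $I$ was arbitrary, the result follows. ∎

**Remark 3.1.** Formula (3.6) is a convolution of a second-order efficient distribution, with its skewness frozen at $\bar\kappa$, and a nondegenerate residual probability law. The estimator is first-order efficient but, when $\Delta_I>0$, not second-order efficient. This is consistent with the classical theory, because it has no second-order Edgeworth expansion.

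## 4. Statistical applications: Gaussian ARMA models

Consider the Gaussian ARMA$(p,q)$ model of HTH, with spectral density proportional to
$$\prod_{j=1}^q|1-\psi_je^{i\lambda}|^2\Big/\prod_{j=1}^p|1-\rho_je^{i\lambda}|^2,\qquad\rho_j,\psi_j\in(-1,1).$$
One root is unknown and all other parameters are specified. Write the unknown root as $\sin\theta$, with $|\theta|<\pi/2$, and take $c_T=\sqrt T$.

**Lemma 4.1.** *Assumption 1 holds, with $\kappa(\theta)=-3\tan\theta$ for an autoregressive root and $\kappa(\theta)=3\tan\theta$ for a moving-average root. In the AR(1) model, Assumption 2 also holds.*

**Example 4.1 (ARMA$(p,q)$ with one unknown root).** Since $\kappa$ is strictly monotone, Corollary 3.1 applies. In none of these models can the remainder $O(T^{-1})$ in the theorem of HTH be replaced by a smaller power of $T$.

Let the root range over $[-\rho_0,\rho_0]$, with $0<\rho_0<1$. The lower bounds of Theorems 3.1 and 3.2 then hold with
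$$\Delta_I=\kappa_I=\frac{3\rho_0}{\sqrt{1-\rho_0^2}} .$$
They are the same for autoregressive and moving-average roots, and do not depend on the specified parameters.

**Example 4.2 (AR(1)).** Here the bounds are sharp. For $|\rho|\le0.8$ we have $\Delta_I=\kappa_I=4$. The table gives the infimal asymptotic inflation among randomized estimators of $\arcsin\rho$.

| Requirement | Remainder | Variance inflation |
|---|---|---|
| regularity | $O(T^{-3/2})$ | $4\sqrt{T^{-1}\log T}$ |
| regularity | $O(T^{-2})$ | $4\sqrt{2\,T^{-1}\log T}$ |
| normality | $O(T^{-1})$ | $2\,T^{-1/3}$ |
| normality | $O(T^{-4/3})$ | $2(2+\sqrt7)^{1/3}\,T^{-1/3}$ |

## Appendix

**Proof of Lemma 3.1.** The case $y=0$ is Gaussian. For $y\ne0$, the scaling $r\mapsto y^{1/3}r$ reduces the claim to $y=1$. Write $\mathfrak m_x=\mathfrak m_{x,1}$.

The set of $x$ for which $\mathcal H_k(x)$ is positive semidefinite is closed. It lies in $[0,\infty)$, because $\mathfrak m_x(r^2)=x$. It contains all large $x$, because $\mathfrak m_x(f(\cdot/\sqrt x))\to\int f\phi$. Let $x_k$ be its least element.

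For $x>x_k$ and $\xi\sim N(0,x-x_k)$,
$$\mathfrak m_x(P^2)={\rm E}\,\mathfrak m_{x_k}\big(P(\cdot+\xi)^2\big)\ge0 .$$
Equality would put every translate of $P$ in the kernel of the form at $x_k$. For $P\neq0$, the span of these translates contains $1$, whereas $\mathfrak m_{x_k}(1)=1$. So $\mathcal H_k(x)$ is positive definite for $x>x_k$. By minimality it is singular at $x_k$, which is therefore the largest real root of its determinant.

Clearly $x_{k+1}\ge x_k$. Suppose that both equal $x$. Let $P\ne0$ have the least degree among polynomials with $\mathfrak m_x(P^2)=0$. Then $\deg P\le k$, and by the Cauchy–Schwarz inequality $P$ is orthogonal to all polynomials of degree at most $k+1$. The identity $\mathfrak m_x(rf)=\mathfrak m_x(xf'+f''/2)$ gives
$$0=\mathfrak m_x(rP^2)=\mathfrak m_x(2xPP'+PP''+P'^2)=\mathfrak m_x(P'^2).$$
Hence $P$ is constant, which is impossible.

Finally, suppose that all $\mathcal H_k(x)$ are positive semidefinite for some $x\ge0$. Let $A(s):=xs^2/2+s^3/6$. Apply $\mathfrak m_x$ to the squares of the Taylor polynomials of $r\mapsto(r-A'(s))e^{sr/2}$. The resulting series converge absolutely, since the moments are nonnegative and $e^A$ is entire. The limit is $A''(s)e^{A(s)}$, which is negative for $s<-x$. This contradiction, which is the cubic case of the theorem of Marcinkiewicz (1939), shows that $x_k\to\infty$. ∎

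**Proof of Lemma 3.2.** Let $\pi_T$ have density proportional to $\exp\{-(\theta-\theta_0)^2/(2\varepsilon)\}$ on $U:=[\theta_0-2\varepsilon^{2/5},\theta_0+2\varepsilon^{2/5}]$. Draw $\theta\sim\pi_T$ and $\boldsymbol X_T\sim{\rm P}_{\theta,T}$. Up to a constant, the log-posterior density on $U$ is
$$\lambda(\vartheta):=\ell_T(\vartheta)-(\vartheta-\theta_0)^2/(2\varepsilon).$$

Put $n:=N+3$. By Markov's inequality, outside an event of probability $O(\varepsilon^N)$ we have $|\theta-\theta_0|\le\varepsilon^{2/5}$, and the variables in Assumption 1 with $j\le n$ are at most $\varepsilon^{-1/10}$ in absolute value. In that case $|\varepsilon\lambda'(\theta)|\le|Z_1|+1$ and, for $\vartheta\in U$,
$$\varepsilon^2\lambda'''(\vartheta)=-\kappa_0+O(\varepsilon^{3/10}),\qquad\varepsilon^2\lambda''(\vartheta)=-1+\varepsilon(Z_2-1)+O(|\vartheta-\theta|).$$
Thus $\varepsilon^2\lambda''\le-1/2$ on $U$, and $\lambda'$ has a zero $\tilde\theta$ with $|\tilde\theta-\theta|\le2\varepsilon(|Z_1|+1)$. Define $B$ by $-\varepsilon^2\lambda''(\tilde\theta)=1+\varepsilon B$. Then $|B|\le C(1+|Z_1|+|Z_2|)$.

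Let $\mathcal G$ be the event, determined by the data alone, on which:

- $\varepsilon^2\lambda''\le-1/2$ on $U$, and $\lambda'$ has a zero $\tilde\theta$ within $\frac32\varepsilon^{2/5}$ of $\theta_0$;
- $|B|\le C\varepsilon^{-1/10}$ and $|\varepsilon^2\lambda'''(\tilde\theta)+\kappa_0|\le C\varepsilon^{3/10}$;
- $\varepsilon^2\sup_U|\lambda^{(j)}|\le\varepsilon^{-1/10}$ for $4\le j\le n$.

The preceding bounds give ${\rm P}(\mathcal G^c)=O(\varepsilon^N)$ and ${\rm E}|B|1_{\mathcal G}=O(1)$.

On $\mathcal G$, the posterior density of $Z:=c_T(\tilde\theta-\theta)$ is proportional, on its support, to
$$\exp\{\lambda(\tilde\theta-\varepsilon z)-\lambda(\tilde\theta)\}\le e^{-z^2/4}.$$
For $|z|\le\log c_T$, the exponent equals $-z^2/2+\sum_{j=2}^{n-1}\beta_jz^j+O(\varepsilon^N)$, where
$$\beta_2=-\varepsilon B/2,\qquad\beta_3=\varepsilon\kappa_0/6+O(\varepsilon^{13/10}),\qquad|\beta_j|\le\varepsilon^{j-21/10}\quad(j\ge4).$$
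So $\sigma^{-3}\beta_3\to\kappa_0/6$, and $\sigma^{-j}\beta_j\to0$ for $j\ne3$, uniformly on $\mathcal G$.

Write $\exp(\sum_j\beta_jz^j)=\sum_je_jz^j$. Then $e_0=1$, $e_1=0$, $e_2=\beta_2$ and $e_3=\beta_3$. Each $\sigma^{-j}e_j$ converges uniformly to the corresponding coefficient of $e^{\kappa_0z^3/6}$. Truncation at degree $3N$ leaves an error $O(|\sigma z|^{3N+1})=O(\varepsilon^N)$ for $|z|\le\log c_T$. Outside this range, the Gaussian tails are smaller than every power of $\varepsilon$. The posterior density is therefore within $O(\varepsilon^N)$, in $L^1$, of the normalization of $\phi(z)\sum_{j\le3N}e_jz^j$.

In the Hermite basis, $\sum_{j\le3N}e_jz^j=\sum_j\tilde q_jH_j(z)$, where $\tilde q_j=e_j+O(\sigma^{j+2})$. More precisely, $\tilde q_0=1+O(\varepsilon^{9/10})$. The coefficients $q_j:=\tilde q_j/\tilde q_0$ have all the stated properties.

Put $R:=c_T(\widehat\theta_T-\tilde\theta)$ on $\mathcal G$. Then $c_T(\widehat\theta_T-\theta)=R+Z$, and $R$ and $Z$ are independent given the data. Off $\mathcal G$, put $R=0$ and let $Q$ be the Taylor polynomial of degree $3N$ of $e^{\varepsilon\kappa_0s^3/6}$. Taking expectations proves (3.2). ∎

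**Proof of Lemma 3.3.** (i) With $M_\vartheta=\delta_0$ outside $I'$,
$$L_{\theta,T}(-\infty,y]=\int M_{\theta+\varepsilon z}(-\infty,y-z]\,F_{\theta,T}({\rm d}z).$$
The integrand has total variation $O(1)$ in $z$, uniformly in $y$ and $\theta$. By (2.1), we may replace $F_{\theta,T}$ by its Edgeworth expansion, with error $O(\varepsilon^N)$. The values of $z$ with $\theta+\varepsilon z\notin I'$ then contribute an exponentially small amount. Taylor expansion of the $\alpha_i(\theta+\varepsilon z)$ gives
$$L_{\theta,T}=\sum_{j+m<N}\frac{\varepsilon^{j+m}}{j!}\,(\partial_\theta^jM_\theta)*\big[z^jP_m(\theta,-\partial)\phi(z)\big]+O(\varepsilon^N).$$
The function in brackets has Fourier transform $e^{s^2/2}(s+\partial_s)^jP_m(\theta,s)$ at $s=it$.

(ii) Put $D_0=1$, and define $D_l$ recursively by
$$\sum_{i+j+m=l}\frac1{j!}\,(\partial_\theta^jD_i)\,(s+\partial_s)^jP_m=0,\qquad l\ge1 .$$
This cancels the terms of orders $\varepsilon,\dots,\varepsilon^{N-1}$ in $\mathcal A_\theta\chi$. By induction, $D_l$ has no constant term and its coefficients have bounded derivatives.

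The term indexed by $(i,j,m)$ has degree at most $3i+j+3m=3l-2j$. Hence $\deg D_l\le3l$, and only terms with $j=0$ contribute to $s^{3l}$. The generating series of the coefficients of $s^{3l}$ in $D_l$ is thus the reciprocal of the corresponding series for $P_l$. This gives property 2 with $-\kappa$ in place of $\kappa$. ∎

**Proof of Lemma 4.1.** All bounds are uniform on compact sets of $\theta$.

*Assumption 1.* The covariance matrix of $\boldsymbol X_T$, its inverse and their $\theta$-derivatives have bounded operator norms. Hence $\varepsilon(\ell_T^{(j)}-{\rm E}\ell_T^{(j)})$ is a Gaussian quadratic form with bounded moments of every order. Also $\varepsilon^2\sup_{I'}|\ell_T^{(j)}|\le C(1+|\boldsymbol X_T|^2/T)$.

The autocovariances and their derivatives decay geometrically. The corresponding Toeplitz matrices are therefore within $O(1)$, in Frobenius norm, of the circulant matrices with the same symbols. Passing to circulants changes the traces in ${\rm E}\ell_T^{(j)}$ by $O(\sqrt T)$. Writing $g$ for the log-spectral density and dots for $\theta$-derivatives, we obtain
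$$\varepsilon^2{\rm E}\ell_T''=-\frac1{4\pi}\int_{-\pi}^{\pi}\dot g^2+O(\varepsilon),\qquad\varepsilon^2{\rm E}\ell_T'''=-\frac1{4\pi}\int_{-\pi}^{\pi}(3\dot g\ddot g-\dot g^3)+O(\varepsilon).$$
Here $\dot g(\lambda)=\pm2\cos\theta\sum_{j\ge1}(\sin\theta)^{j-1}\cos j\lambda$, with the plus sign for an autoregressive root. Thus $\int\dot g^2=4\pi$, $\int\dot g\ddot g=0$ and $\int\dot g^3=\pm12\pi\tan\theta$. This proves the first claim.

*Assumption 2 for AR(1).* Take unit innovation variance and $\rho=\sin\theta$. Put
$$Y:=\frac1T\Big(\sum_{t\le T}X_t^2,\ \sum_{t<T}X_tX_{t+1}\Big),\qquad\theta_T^*:=\arcsin\frac{Y_2}{Y_1},\qquad U:=\sqrt T\Big\{Y-\frac{(1,\rho)}{1-\rho^2}\Big\}.$$
The mean of $U$ is $O(\varepsilon)$. Its covariance matrix is a positive definite limit plus $O(\varepsilon^2)$. Its cumulants of order $j\ge3$ are $O(\varepsilon^{j-2})$. The $\theta$-derivatives of these error terms and cumulants obey the same bounds.

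The eigenvalues $\lambda_j$ of the Gaussian quadratic form $t^\top U$ satisfy $\max_j|\lambda_j|\le C\varepsilon|t|$ and $\sum_j\lambda_j^2\ge c|t|^2$. By concavity of the logarithm,
$$|{\rm E}e^{it^\top U}|=\prod_j(1+4\lambda_j^2)^{-1/4}\le(1+C\varepsilon^2|t|^2)^{-cT}.$$
The integral of this bound over $|t|>\log T$ is smaller than every power of $\varepsilon$. Expanding the cumulant generating function for $|t|\le\log T$ and inverting gives Edgeworth expansions of all orders for the density of $U$, in supremum norm. They also hold in $L^1$, since all moments of $U$ are bounded.

Let $W:=(U_2-\rho U_1)\cos\theta$ and $B:=U_1\cos^2\theta$. Then $Y_2/Y_1=\rho+\varepsilon W\cos\theta/(1+\varepsilon B)$. For $|U|\le\log T$, it follows that
$$Z:=c_T(\theta_T^*-\theta)=W+\sum_{j\ge1}\varepsilon^jh_{j+1}(W,B),\qquad h_2=-WB+\tfrac12W^2\tan\theta,$$
where $h_{j+1}$ is a homogeneous polynomial of degree $j+1$ with coefficients smooth in $\theta$.

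Change variables from $(W,B)$ to $(Z,B)$ on this set, expand in $\varepsilon$, and integrate out $B$, as in Bhattacharya and Ghosh (1978). This gives Edgeworth expansions of all orders for $Z$, with property 3. Their polynomials are those obtained by expanding $e^{-s^2/2}{\rm E}e^{sZ}$ formally in $\varepsilon$. In particular, they vanish at $s=0$ for $l\ge1$.

In that expansion, a cumulant of order $j+2$ or a factor $sh_{j+1}$ contributes $\varepsilon^j$ and raises the degree in $s$ by at most $j+2$. We have $j+2\le3j$, with equality only for $j=1$. The corrections to the mean and covariance contribute degree $1$ at order $\varepsilon$ and degree $2$ at order $\varepsilon^2$. Hence $\deg P_l\le3l$, and the coefficient of $s^{3l}$ is $(\kappa_T/6)^l/l!$, where
$$\kappa_T=\varepsilon^{-1}{\rm cum}_3(W)+6\big\{-{\rm Cov}(W,B)+\tfrac12\tan\theta\big\}+O(\varepsilon).$$
Up to end terms, $W$ is the normalized score. Therefore
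$$\varepsilon^{-1}{\rm cum}_3(W)=\frac1{2\pi}\int\dot g^3+O(\varepsilon)=6\tan\theta+O(\varepsilon),$$
$${\rm Cov}(W,B)=\cos^2\theta\,\partial_\theta(\cos^{-2}\theta)+O(\varepsilon)=2\tan\theta+O(\varepsilon).$$
Thus $\kappa_T=-3\tan\theta+O(\varepsilon)$, as required. ∎
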